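# How Often Must Online Distributionally Robust Optimization Be Re-Solved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many full solves are needed to track a Wasserstein distributionally robust optimization (DRO) problem with streaming data. The feasible set may be mixed-integer, and performance is the dynamic regret against an oracle that has seen the next datapoint. For $T$ independent datapoints, Wasserstein order $p$, a polynomially shrinking radius $\varepsilon_t$, and $M\gtrsim\log\log T$ solves, the minimax cumulative regret for large $T$ is of order
$$\log\kappa+\frac{\kappa\sqrt T}{M}+T\varepsilon_T\min\Big\{\frac1M,\frac{p}{M^2}\Big\},$$
where $\kappa$ measures the statistical complexity of the loss. A schedule fixed in advance attains this rate, and even knowledge of the whole stream does not improve its dependence on $M$. Bounded cumulative regret therefore takes $\Theta(\sqrt T)$ solves at every finite order, but $\Theta(T\varepsilon_T)$ solves at $p=\infty$. Compression to cluster means changes the trade-off: for tracking the compressed problem, $\sqrt T/M$ becomes $\sqrt{T/M}$. Fixing the atoms and updating only their weights restores the faster rate.

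## 1 Introduction

Decisions in finance, logistics and machine learning are often revised as observations accumulate. Wasserstein DRO protects each decision against all distributions within a given radius of the current empirical distribution (Mohajerin Esfahani and Kuhn, 2018). With streaming data, the center and the radius both change at every step, and the last solution gradually loses optimality. For mixed-integer problems, recovering optimality generally takes a full solve.

Wang and Stellato (2025) make each solve cheaper by clustering the data. They evaluate decisions by their dynamic regret against a one-step-ahead DRO oracle. With a solve at every step, their Theorem 4.3 bounds the average regret by a term of the order of the radius, plus a clustering gap and the solver tolerance. Their algorithm, however, takes the full-solve times as an input, and their experiments re-solve every 100 or 200 steps. This leaves the other factor in the computational cost unexamined: *how many solves are needed, and when should they occur?*

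A natural approach bounds the regret of an old solution by the change in the objective since it was computed. With $M$ solves, this gives cumulative terms of order $\sqrt{T/M}$ for the data and $T\varepsilon_T/M$ for the radius. We show that, at every finite order, the correct power of $M$ is twice as large in both terms.

### 1.1 Our contributions

- *Regret of re-solve schedules:* We bound the regret in expectation and with high probability, without convexity of the loss or the feasible set. Periodic re-solving gives average regret $O(1/T)$ in every dimension.
- *Matching lower bounds:* We determine the minimax regret jointly in $T$, $M$, $p$ and $\kappa$. The lower bounds cover adaptive schedules, the reuse of earlier solutions, and integer feasible sets.
- *The effect of data compression:* We determine the corresponding rate for cluster means, where the sampling term needs quadratically more solves. A small change to the compression removes this loss.

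### 1.2 Related work

**Online learning and DRO** Aigner et al. (2023) obtain average dynamic regret of order $T^{-1/2}$, up to logarithms, for finitely many scenarios. Chen et al. (2026) update Wasserstein DRO decisions by one first-order step per observation. These methods, like the subgradient method of Wang and Stellato (2025), produce a new decision at every step.

**Infrequent re-solving** About $\log\log T$ updates suffice for static regret with independent data (Cesa-Bianchi et al., 2013). Infrequent re-solving is also effective in resource allocation (Bumpensanti and Wang, 2020; Chen, 2026). Our benchmark is different because it re-optimizes on every prefix of the data. Mavrothalassitis et al. (2024) also track prefix minimizers, but count gradient evaluations for smooth, strongly convex losses.

**Parametric optimization** For a deterministic objective that is concave in one parameter, $M$ solutions approximate the whole solution path within $O(M^{-2})$ in value (Rote, 1992; Giesen et al., 2012). This is the origin of our $M^{-2}$ term. Those arguments use monotonicity of the slopes, which fails when the data change along with the parameter. To handle the data, we combine the exchangeability argument of Mak et al. (1999) with a forward and backward martingale decomposition in the spirit of Lyons and Zheng (1988).

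### 1.3 Notation

Let $\|\cdot\|$ be any norm on $\mathbf R^d$, and let $W_p$ be the associated Wasserstein distance of order $p\in[1,\infty]$. We write $\mathbf Q[\varphi]=\int\varphi\,d\mathbf Q$, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on the decay exponent $a$ defined below.

## 2 The online problem with a solve budget

Let $u_1,u_2,\dots$ be i.i.d. from a distribution $\mathbf P$ with finite mean on a closed convex set $S\subseteq\mathbf R^d$. Let $D\le\infty$ be the diameter of the support of $\mathbf P$, and let $\hat{\mathbf P}_t$ be the empirical distribution of $u_1,\dots,u_t$. The feasible set $\mathcal X\subset\mathbf R^n$ is compact. The loss $f:S\times\mathcal X\to\mathbf R$ is continuous, and $L$-Lipschitz in $u$.

### 2.1 DRO over time

For a finitely supported $\mathbf Q$ on $S$, define
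$$F(x;\mathbf Q,\varepsilon)=\sup_{W_p(\mathbf Q,\mathbf Q')\le\varepsilon}\mathbf Q'[f(\cdot,x)],\qquad H(\mathbf Q,\varepsilon)=\min_{x\in\mathcal X}F(x;\mathbf Q,\varepsilon),$$
where $\mathbf Q'$ ranges over distributions on $S$. The radius is $\varepsilon_t=\varepsilon_1t^{-a}$ with $\varepsilon_1>0$ and $0<a\le1/2$. The portfolio experiment of Wang and Stellato (2025) has $a=1/20$.

Write $F_t=F(\cdot\,;\hat{\mathbf P}_t,\varepsilon_t)$, with minimum $H_t$ and minimizer $x_t$. Solves are exact. All ties are broken by a fixed measurable rule that depends only on $(\mathbf Q,\varepsilon)$.

A *policy* chooses $y_t\in\mathcal X$ from $u_1,\dots,u_{t-1}$, possibly at random. Its cumulative regret against the one-step-ahead oracle is
$$\mathcal R(T)=\sum_{t=2}^T\big(F_t(y_t)-H_t\big).$$
Up to indexing, $\mathcal R(T)/T$ is the dynamic regret of Wang and Stellato (2025).

**Definition 2.1** (Budget). A policy has *budget* $M$ if it uses at most $M$ distinct decisions on every sample path.

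This covers any rule that calls a solver $M$ times, obtains one feasible point per call, and switches freely among these points. The times and the problems solved may be chosen adaptively.

### 2.2 Our re-solve schedule

A *schedule* is a deterministic set of solve times containing $1$. Its policy is $y_t=x_s$, where $s$ is the last solve time before $t$. We call $t-s$ the *age* of the decision.

> **Algorithm 1** (Re-solving with budget $M$)
>
> **given** $T\ge4$ and $M\ge60+2\log_2\log_2T$
>
> 1. Let $N_0$ be the largest number $2^i$, $i\in\mathbf Z$, not exceeding $T(60/M)^8$.
> 2. *Warm-up.* Solve at time $1$, and at each time $N_0/2^{2^i}\ge1$, for $i=0,1,\dots$.
> 3. *Main phase.* For each power of two $N$ with $\max\{1,N_0\}\le N<T$, solve at the times $N,N+\Delta_N,N+2\Delta_N,\dots$ below $2N$, where $\Delta_N=\lceil N^{7/8}N_0^{1/8}\rceil$.

## 3 Online performance analysis

We begin with the dual form of the objective. Define the *envelopes*
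$$\varphi_{x,\lambda}(u)=\sup_{v\in S}\big(f(v,x)-\lambda\|v-u\|^p\big)\quad(p<\infty),\qquad \varphi_{x,\varepsilon}(u)=\sup_{v\in S,\ \|v-u\|\le\varepsilon}f(v,x)\quad(p=\infty).$$
For $p<\infty$ and $\varepsilon>0$, strong duality (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023) states that
$$F(x;\mathbf Q,\varepsilon)=\min_{\lambda\ge0}\big(\lambda\varepsilon^p+\mathbf Q[\varphi_{x,\lambda}]\big).\tag{1}$$
For $p=\infty$, we have $F(x;\mathbf Q,\varepsilon)=\mathbf Q[\varphi_{x,\varepsilon}]$, and all terms involving $\lambda$ are omitted. We call $(x,\lambda,\varphi)$ *optimal for* $(\mathbf Q,\varepsilon)$ if $x$ attains $H(\mathbf Q,\varepsilon)$, $\lambda$ attains (1), and $\varphi$ is the corresponding envelope.

**Lemma 3.1** (Sensitivity). Every finite envelope is $L$-Lipschitz on $S$. For $0\le\varepsilon'\le\varepsilon$,
$$0\le F(x;\mathbf Q,\varepsilon)-F(x;\mathbf Q,\varepsilon')\le L(\varepsilon-\varepsilon').$$
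Every minimizer in (1) satisfies $p\lambda\varepsilon^{p-1}\le L$.

**Definition 3.1** (Statistical error). Let $\mathcal G$ be the set of envelopes that are optimal for some $\varepsilon\le\varepsilon_1$ and some finitely supported $\mathbf Q$ on the support of $\mathbf P$. Set
$$\Gamma_t=\sup_{\varphi\in\mathcal G}\big|(\hat{\mathbf P}_t-\mathbf P)[\varphi]\big|,\qquad g_t=\mathbf E\,\Gamma_t.$$

The following estimates are of a standard type; see also Lee and Raginsky (2018).

**Lemma 3.2** (Size of the statistical error). The sequence $g_t$ is nonincreasing, and $g_t\le L\,\mathbf EW_1(\hat{\mathbf P}_t,\mathbf P)\le LD$. With $B=L(\varepsilon_1+2D)$, we have $g_t\le\kappa/\sqrt t$ in each of the following cases.

1. If $\mathbf P$ has $K$ atoms, we can take $\kappa=LD\sqrt K/2$.
2. If $f$ is $L_x$-Lipschitz in $x$ for the $\ell_2$ norm, we can take $\kappa\lesssim B+\sqrt n\,L_x\operatorname{diam}_2\mathcal X$.
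3. If $\mathcal X$ is finite, we can take $\kappa\lesssim B\sqrt{\log(2|\mathcal X|)}$.

Next, we compare two solves, using the optimality of both.

**Lemma 3.3** (Two-solve inequality). Let $(x,\lambda,\varphi)$ be optimal for $(\mathbf Q,\varepsilon)$, and $(x',\lambda',\varphi')$ for $(\mathbf Q',\varepsilon')$. If $p=\infty$, assume $\varepsilon=\varepsilon'$. Then
$$0\le F(x;\mathbf Q',\varepsilon')-H(\mathbf Q',\varepsilon')\le(\mathbf Q'-\mathbf Q)[\varphi-\varphi']+(\varepsilon^p-\varepsilon'^p)(\lambda'-\lambda).\tag{2}$$

When $\mathbf Q=\hat{\mathbf P}_s$ and $\mathbf Q'=\hat{\mathbf P}_t$, the old envelope is independent of the new datapoints. The new envelope treats old and new datapoints symmetrically. These two facts cause cancellation in the first term.

**Lemma 3.4** (Forward and backward cancellation). For $s<t$, let $\varphi\in\mathcal G$ be a function of $\hat{\mathbf P}_s$, and let $\varphi'\in\mathcal G$ be a function of $\hat{\mathbf P}_t$. Then $Z_{s,t}=(\hat{\mathbf P}_t-\hat{\mathbf P}_s)[\varphi-\varphi']$ satisfies $\mathbf EZ_{s,t}\le(1-s/t)g_s$.

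Moreover, for deterministic disjoint intervals $(s_i,t_i]\subseteq(N,2N]$ and weights $w_i\in[0,1]$,
$$\sum_iw_iZ_{s_i,t_i}\le g_N+\xi,\qquad\text{where }\ \mathbf E\xi=0,\quad\|\xi\|_{\psi_2}\lesssim LD/\sqrt N.$$

The second term in (2) can be of first order on a single interval. Over a chain of intervals, suitable weights make it telescope, even though the multipliers are not monotone. This gives our main upper bound.

**Theorem 3.1** (Regret of a schedule). Suppose that $N$ is a solve time and that all decisions used in $(N,2N]$ have age at most $\Delta$. Then
$$\sum_{t=N+1}^{2N}\big(F_t(y_t)-H_t\big)\le\Delta\Big(2g_N+26L\varepsilon_N\min\Big\{1,\frac{p\Delta}N\Big\}\Big)+\xi_N,$$
where $\mathbf E\xi_N=0$ and $\|\xi_N\|_{\psi_2}\lesssim\Delta LD/\sqrt N$.

**Corollary 3.1** (Cumulative regret). Suppose that the schedule contains the powers of two, and let $\Delta_N$ bound the age in $(N,2N]$. Then
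$$\mathbf E\mathcal R(T)\lesssim\sum_{N=1,2,4,\dots;\ N<T}\Delta_N\Big(g_N+L\varepsilon_N\min\Big\{1,\frac{p\Delta_N}N\Big\}\Big).$$
With probability at least $1-\beta$, the same bound holds for $\mathcal R(T)$ after adding $LD\sqrt{\log(2/\beta)/N}$ to $g_N$.

For light-tailed data, $\mathbf EW_1(\hat{\mathbf P}_t,\mathbf P)$ decays polynomially (Fournier and Guillin, 2015). A bounded age then gives $\sup_T\mathbf E\mathcal R(T)<\infty$, with no further assumption on $\mathcal X$. The dimension affects only the constant.

If $g_t\le\kappa/\sqrt t$ and $p<\infty$, solving only at the perfect squares and the powers of two gives $\mathbf E\mathcal R(T)\lesssim\kappa\log T+pL\varepsilon_1$. This schedule does not need to know $T$.

The linear dependence on the age also holds instance by instance, up to a boundary term, when the objective is a sample average.

**Proposition 3.1** (Regret is linear in age). Suppose instead that $F_t(x)=\hat{\mathbf P}_t[\varphi_x]$ for $L$-Lipschitz functions $\varphi_x$ independent of $t$, and define $g_t$ using these functions. Let $A(s,t)=t\,\mathbf E[F_t(x_s)-H_t]$. For all $j\ge1$ and $N<T$,
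$$\Big|\sum_{s=N}^{T-1}A(s,s+j)-\sum_{i=0}^{j-1}\ \sum_{s=N+i}^{T-1+i}A(s,s+1)\Big|\le\frac{j^2g_N}2.$$

Thus age $j$ costs as much as $j$ shifted copies of age one. The hypothesis covers sample average approximation. At a constant radius, it also covers $p=\infty$, and $p=1$ with $S=\mathbf R^d$ and a loss convex in $u$ (Mohajerin Esfahani and Kuhn, 2018).

## 4 The optimal trade-off

Fix $p$, $a$ and $\varepsilon_1\le1$. Let $\mathcal C(\kappa)$ be the class of instances, in any dimension and norm, with $L\le1$, $D\le2$ and $g_t\le\kappa/\sqrt t$ for all $t$. Define
$$\Psi(T,M)=T\varepsilon_T\min\{1/M,\ p/M^2\}.$$

**Theorem 4.1** (Minimax regret). Let $\kappa\ge4$, $T\ge\kappa^6$ and $M\ge60+2\log_2\log_2T$. Then
$$\inf_{\text{policies of budget }M}\ \sup_{\mathcal C(\kappa)}\ \mathbf E\mathcal R(T)\ \asymp\ \log\kappa+\frac{\kappa\sqrt T}M+\Psi(T,M).$$
Algorithm 1 attains the upper bound, for which $T\ge\kappa^6$ is not needed.

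Even if $M$ decisions are chosen and assigned to times with knowledge of the whole stream, some instance has
$$1+\mathbf E\mathcal R(T)\gtrsim\kappa\sqrt T/M+\Psi(T,M).$$
The lower bounds hold for losses that are maximum-of-affine in $u$ and convex in $x$, with $\mathcal X$ either a box or a finite grid.

For fixed $\kappa$, $\varepsilon_1$ and finite $p$, bounded cumulative regret therefore takes $\Theta(\sqrt T)$ solves. For $p=\infty$ it takes $\Theta(T^{1-a})$ solves, which is $\Theta(T^{0.95})$ when $a=1/20$. The radius term changes regime at $M\asymp p$. This already happens for a scalar conditional value-at-risk problem.

## 5 Adjustments under data compression

Fix a measurable partition $S^1,\dots,S^K$ of $S$, independent of the stream. It plays the role of the frozen cluster supports of Wang and Stellato (2025). The compressed distribution $\hat{\mathbf P}^K_t$ has one atom per cell, with weight $\theta_t^k=\hat{\mathbf P}_t(S^k)$. We compare two choices:

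- *Moving atoms* are the current cluster means $\bar u_t^k$, as in their method.
- *Pinned atoms* are fixed points in the convex hull of the support of $\mathbf P$, such as the cluster means of a pilot sample.

Let $\mathcal R^K(T)$ be the regret with $\hat{\mathbf P}_t^K$ in place of $\hat{\mathbf P}_t$. Since the envelopes are $L$-Lipschitz, every decision sequence satisfies
$$\mathcal R(T)\le\mathcal R^K(T)+2L\sum_{t=2}^TW_1(\hat{\mathbf P}_t,\hat{\mathbf P}_t^K).$$
The last sum is the clustering gap, which does not depend on the schedule. The next theorem concerns the part that does.

**Theorem 5.1** (Tracking the compressed problem). Let $L\le1$, $D\le2$ and $\varepsilon_1\le1$, with $T$ and $M$ as in Algorithm 1.

1. With pinned atoms, Algorithm 1 applied to the compressed problem gives
$$\mathbf E\mathcal R^K(T)\lesssim\log(2K)+\sqrt{KT}/M+\Psi(T,M).$$
2. With moving atoms, it gives
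$$\mathbf E\mathcal R^K(T)\lesssim\sqrt{dK}\,\big(\log T+\sqrt{T/M}\big)+\Psi(T,M).$$
3. With moving atoms, there is an instance with $K=1$, $d\le4$ and a loss maximum-of-affine in $u$ on which every policy of budget $M$ has
$$\mathbf E\mathcal R^K(T)\gtrsim\log T+\sqrt{T/M}+\Psi(T,M).$$

A compressed solution can sit at a kink of the loss located at a cluster mean. When the mean moves, the whole weight of the cluster pays a first-order cost. Pinning the atoms prevents this.

## 6 Conclusions

We determined the trade-off between full solves and one-step-ahead regret in online Wasserstein DRO. The sampling cost falls as $1/M$, and the cost of the shrinking radius falls as $1/M^2$ once $M$ exceeds $p$. A fixed schedule is optimal up to constants, and moving cluster means slow the sampling rate to $1/\sqrt M$. The upper bounds rely on independent data. The lower bounds count distinct decisions, so they do not restrict methods that create new feasible points between solves, such as subgradient steps.

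## A Proofs of Section 3 results

**Proof of Lemma 3.1.** Given $u,u',v\in S$, move $v$ toward $u'$ by the distance $\min\{\|u-u'\|,\|v-u'\|\}$. The resulting point $v'\in S$ satisfies $\|v'-u'\|\le\|v-u\|$ and $f(v',x)\ge f(v,x)-L\|u-u'\|$. Taking suprema proves the first claim for both kinds of envelope.

The second claim is the radius bound in Lemma 4.1 of Wang and Stellato (2025). It follows by multiplying every displacement in a transport plan by $\varepsilon'/\varepsilon$.

Finally, if $\lambda$ attains (1), then $F(x;\mathbf Q,\varepsilon')\le F(x;\mathbf Q,\varepsilon)-\lambda(\varepsilon^p-\varepsilon'^p)$. Hence $\lambda(\varepsilon^p-\varepsilon'^p)\le L(\varepsilon-\varepsilon')$. Divide by $\varepsilon-\varepsilon'$ and let $\varepsilon'\uparrow\varepsilon$. ∎

**Proof of Lemma 3.2.** The measure $\hat{\mathbf P}_{t+1}$ is the average of its leave-one-out versions, so convexity of the supremum gives $g_{t+1}\le g_t$. The $W_1$ bound follows from Lemma 3.1. If $\mathbf P$ has $K$ atoms with weights $\theta^k$, then $\mathbf EW_1\le(D/2)\sum_k\sqrt{\theta^k/t}$. This proves case 1.

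For case 2, an envelope $\varphi$ optimal for $(\mathbf Q,\varepsilon)$ satisfies $\varphi\ge f(\cdot,x)$ and $\mathbf Q[\varphi-f(\cdot,x)]\le L\varepsilon$. The difference is $2L$-Lipschitz, so it lies in $[0,B]$ on the support of $\mathbf P$.

Put $V=L_x\operatorname{diam}_2\mathcal X$. An $(\eta/L_x)$-net of $\mathcal X$ needs at most $(3V/\eta)^n$ points when $\eta\le V$, and one point otherwise. Replacing $x$ by a nearby net point $x'$ changes both $f$ and its envelope by at most $\eta$.

For fixed $x'$, the resulting functions $\varphi-f(\cdot,x')$ are totally ordered, with values in $[0,B']$ for $B'=B+2\eta$. Any two of them satisfy
$$\hat{\mathbf P}_t[(h-h')^2]\le B'\,\big|\hat{\mathbf P}_t[h]-\hat{\mathbf P}_t[h']\big|.$$
They therefore have an $\eta$-net in $L^2(\hat{\mathbf P}_t)$ of size at most $1+(B'/\eta)^2$. The class $\mathcal G$ has diameter at most $V+B$. Symmetrization and Dudley's entropy integral (van der Vaart and Wellner, 1996, Sections 2.2–2.3) give
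$$\sqrt t\,g_t\lesssim LD+\int_0^V\sqrt{n\log(3V/\eta)}\,d\eta+\int_0^{V+B}\sqrt{\log\big(1+(2+B/\eta)^2\big)}\,d\eta\lesssim B+V\sqrt n.$$

For case 3, apply case 2 to each single $x$. By the bounded differences inequality, each of these suprema deviates from its mean with sub-Gaussian norm $\lesssim LD/\sqrt t$. Take the maximum over $x$. ∎

**Proof of Lemma 3.3.** By (1), the middle expression is at most $(\lambda-\lambda')\varepsilon'^p+\mathbf Q'[\varphi-\varphi']$. Optimality for $(\mathbf Q,\varepsilon)$ gives $0\le(\lambda'-\lambda)\varepsilon^p+\mathbf Q[\varphi'-\varphi]$. Add the two inequalities. ∎

**Proof of Lemma 3.4.** We use the identities
$$\hat{\mathbf P}_t-\hat{\mathbf P}_s=\frac1t\sum_{r=s+1}^t(\delta_{u_r}-\hat{\mathbf P}_s)=\frac1s\sum_{r=s+1}^t(\delta_{u_r}-\hat{\mathbf P}_t).$$
Applying the first to $\varphi$ and the second to $\varphi'$ gives
$$Z_{s,t}=\frac{t-s}t(\mathbf P-\hat{\mathbf P}_s)[\varphi]+\underbrace{\frac1t\sum_{r=s+1}^t\big(\varphi(u_r)-\mathbf P[\varphi]\big)}_{U_{s,t}}-\underbrace{\frac1s\sum_{r=s+1}^t\big(\varphi'(u_r)-\hat{\mathbf P}_t[\varphi']\big)}_{V_{s,t}}.$$
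The first term is at most $(1-s/t)\Gamma_s$. Given $u_1,\dots,u_s$, the term $U_{s,t}$ is a centered sum of independent variables.

For the last term, consider the decreasing $\sigma$-fields $\mathcal E_t=\sigma(\hat{\mathbf P}_t,u_{t+1},u_{t+2},\dots)$. Given $\mathcal E_t$, the function $\varphi'$ is fixed, and $u_{s+1},\dots,u_t$ is a sample without replacement from the first $t$ points. Thus $\mathbf E[V_{s,t}\mid\mathcal E_t]=0$, which proves the first claim.

For the second claim, $g_{s_i}\le g_N$ and $\sum_i(t_i-s_i)\le N$. The inequality therefore holds with the centered variable
$$\xi=\sum_iw_i\frac{t_i-s_i}N(\Gamma_{s_i}-g_{s_i})+\sum_iw_iU_{s_i,t_i}-\sum_iw_iV_{s_i,t_i}.$$

Suppose $D<\infty$. Each envelope has oscillation at most $LD$ on the support of $\mathbf P$. The first sum has sub-Gaussian norm $\lesssim LD/\sqrt N$, by bounded differences and the triangle inequality.

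Hoeffding's bound on the moment generating function holds with or without replacement (Hoeffding, 1963, Theorem 4). It bounds the conditional moment generating functions of both $U_{s,t}$ and $V_{s,t}$ at $z$ by $\exp(z^2L^2D^2(t-s)/(8N^2))$. Multiply these bounds by conditioning forward in time for $U$ and backward for $V$. Backward conditioning is valid because $V_{s,t}$ is $\mathcal E_s$-measurable and the intervals are disjoint. The last two sums thus also have sub-Gaussian norm $\lesssim LD/\sqrt N$. ∎

**Proof of Theorem 3.1.** For $1\le j\le\Delta$, let $R_j$ be the total regret at those times $t\in(N,2N]$ whose decision has age $j$. The corresponding intervals $(t-j,t]$ start at distinct solve times and contain no solve time in their interiors. They are therefore disjoint and lie in $(N,2N]$.

*A first-order bound.* By Lemma 3.1,
$$F_t(x_s)-H_t\le F(x_s;\hat{\mathbf P}_t,\varepsilon_s)-H(\hat{\mathbf P}_t,\varepsilon_s)+L(\varepsilon_s-\varepsilon_t).$$
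Lemma 3.3, with both radii equal to $\varepsilon_s$, then gives
$$F_t(x_s)-H_t\le Z_{s,t}+L(\varepsilon_s-\varepsilon_t).\tag{3}$$
Summing and applying Lemma 3.4, we obtain $R_j\le g_N+L\varepsilon_N+\xi$. This suffices when $4p\Delta>N$, including $p=\infty$.

*A second-order bound.* Suppose $4p\Delta\le N$. List the intervals $(t-j,t]$ in order, and keep every other one. The gap between consecutive kept intervals has length at least $j$. Split each gap into intervals with integer lengths in $[j,2j)$. Together with the kept intervals, these form a chain of at most $N/j$ consecutive intervals.

Let $(x_t,\lambda_t,\varphi_t)$ be optimal for $(\hat{\mathbf P}_t,\varepsilon_t)$, whether or not the schedule solves at $t$. Apply (2) to each interval $(s,t]$ of the chain, with weight $j/(t-s)\le1$. Kept intervals have weight one, and all right-hand sides are nonnegative. By Lemma 3.4, the regret on the kept intervals is at most
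$$g_N+\xi+j\sum_{(s,t]}\frac{\varepsilon_s^p-\varepsilon_t^p}{t-s}(\lambda_t-\lambda_s).\tag{4}$$

Put $b(t)=\varepsilon_1^pt^{-ap}$ and $\nu_t=\lambda_t|b'(t)|$. For $t\ge N$, Lemma 3.1 gives
$$0\le\nu_t\le aL\varepsilon_t/t\le\bar\nu,\qquad\text{where }\ \bar\nu=L\varepsilon_N/N.$$
On one interval of the chain, $|b'|$ varies by a factor at most $(1+2j/N)^{ap+1}\le e^\vartheta$, where $\vartheta=4pj/N\le1$. By the mean value theorem, each summand in (4) is at most
$$e^\vartheta\nu_t-e^{-\vartheta}\nu_s\le\nu_t-\nu_s+3\vartheta\bar\nu.$$
The differences telescope along the chain. The last term of (4) is therefore at most
$$j\bar\nu+3N\vartheta\bar\nu\le13pL\varepsilon_Nj/N.$$

Repeating the argument for the other half of the intervals gives
$$R_j\le2g_N+26pL\varepsilon_N\Delta/N+\xi+\xi'.$$
In both cases, sum over $j\le\Delta$ and use the triangle inequality for $\|\cdot\|_{\psi_2}$. ∎

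**Proof of Corollary 3.1.** Regret terms are nonnegative, so we may complete the last block. Sum Theorem 3.1 over the blocks, and either take expectations or apply the sub-Gaussian tail bound to $\sum_N\xi_N$. ∎

**Proof of Proposition 3.1.** Put $H_\star=\inf_x\mathbf P[\varphi_x]$ and $e_s=\mathbf E\,\mathbf P[\varphi_{x_s}]-H_\star$. Since $\mathbf EH_s\le H_\star$, we have $0\le e_s\le g_s$. Independence gives
$$A(s,t)=s\,\mathbf EH_s-t\,\mathbf EH_t+(t-s)(H_\star+e_s).$$
Hence
$$A(s,s+j)-\sum_{i=0}^{j-1}A(s+i,s+i+1)=\sum_{i=0}^{j-1}(e_s-e_{s+i}).$$
For each $i$, the sum of $e_s-e_{s+i}$ over $N\le s<T$ telescopes to a quantity of absolute value at most $ig_N$. Summing over $i$ proves the claim. ∎

## B Proof of Theorem 4.1

### B.1 Upper bound

The warm-up uses at most $2+\log_2\log_2T\le M/2$ solves. Block $N$ uses at most $2(N/N_0)^{1/8}$ solves. Since $N_0>T(60/M)^8/2$, the main phase uses at most
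$$\frac{2\cdot2^{1/8}}{1-2^{-1/8}}\cdot\frac M{60}<\frac M2.$$

If $N_0>1$, consecutive solve times $s<s'\le N_0$ satisfy $s'\le\sqrt{2N_0s}$. By (3) and Lemma 3.4, the expected regret on $(s,s']$ is at most
$$s'(g_s+\varepsilon_s)\le\sqrt{2N_0}\,(\kappa+\sqrt T\varepsilon_T),$$
where we used $a\le1/2$. There are at most $M$ such intervals, and $\sqrt{N_0}\lesssim\sqrt T/M^4$. The warm-up therefore contributes $\lesssim(\kappa\sqrt T+T\varepsilon_T)/M^3$.

In the main phase, $\Delta_N\lesssim\max\{1,h_N\}$ with $h_N=(T/M)(N/T)^{7/8}$. Apply Theorem 3.1 to each block. Blocks with $h_N\le1$ contribute
$$\lesssim\sum_N\big(\min\{2,\kappa/\sqrt N\}+\varepsilon_N\big)\lesssim\log\kappa.$$
For the other blocks, $\varepsilon_N\le\varepsilon_T\sqrt{T/N}$ gives
$$h_Ng_N\le\frac{\kappa\sqrt T}M\Big(\frac NT\Big)^{3/8},\qquad h_N\varepsilon_N\min\Big\{1,\frac{ph_N}N\Big\}\le\Psi(T,M)\Big(\frac NT\Big)^{1/4}.$$
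Both bounds sum geometrically over powers of two. ∎

### B.2 Lower bounds from the data

It suffices to give a separate instance for each of the three terms. Let $I$ be the set of integers in $(T/2,T]$. The next lemma uses a discrete form of the energy argument for the dimension of a Brownian path.

**Lemma B.1** (Covering a running mean). Let $m\ge1$, and let $Y_t$ be a random walk from the origin of $\mathbf Z^3$. Each step is zero with probability $1-1/m$, and is otherwise uniform on $\{\pm1\}^3$. There is an absolute constant $c>0$ such that, if $M\le cT/m$, the following holds with probability at least $3/4$. For every set of at most $M$ points, at least $T/4$ times $t\in I$ have $Y_t/t$ at Euclidean distance greater than
$$\rho=\tfrac12\sqrt{c/(mMT)}$$
from that set.

*Proof.* Put $r=2\rho T\ge1$. Call $(s,t)\in I^2$ *close* if $\|Y_t/t-Y_s/s\|_2\le2\rho$. For $t=s+k>s$, closeness forces $Y_t-Y_s$ into a ball of radius $r$ determined by $Y_s$.

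Condition on the number $J$ of nonzero steps in $(s,t]$. The three coordinates of $Y_t-Y_s$ are then independent, and their point probabilities are at most $(1+J)^{-1/2}$. Since $J$ is binomial, $\mathbf E[1/((J+1)(J+2))]\le m^2/k^2$. By Jensen's inequality, the probability of closeness is
$$\lesssim r^3\,\mathbf E(1+J)^{-3/2}\lesssim(mr^2/k)^{3/2}.$$
Use the trivial bound for $k\le mr^2$, and this bound for larger $k$. The expected number of close pairs is $\lesssim Tmr^2=cT^2/M$. For small $c$, Markov's inequality shows that there are fewer than $T^2/(16M)$ close pairs with probability at least $3/4$.

If $M$ balls of radius $\rho$ contained $Y_t/t$ for at least $T/4$ times, Cauchy–Schwarz would give at least $T^2/(16M)$ close pairs. Since $|I|\ge T/2$, the claim follows. ∎

**The instance.** Let $m=\lfloor\kappa^2/8\rfloor\ge2$. Write $u=(z,v)\in\mathbf R\times\mathbf R^{3m}$, use the $\ell_1$ norm, and let $S=[0,1]\times\{\|v\|_1\le1\}$. Split $v$ into $m$ blocks of three coordinates. A datapoint has $z=0$, independent uniform entries $\pm1/3$ in one uniformly chosen block, and zeros elsewhere. For $\mu\ge0$, set
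$$\mathcal X=[-1,1]^{3m},\qquad f(u,x)=z-v^\top x+\frac\mu2\|x\|_2^2.$$
Here $L=1$, $D=2$, and $\mathbf P$ has $8m$ atoms. By Lemma 3.2, the instance lies in $\mathcal C(\kappa)$.

Increasing $z$ by $\varepsilon_t$ attains the Lipschitz upper bound on the worst-case expectation. Thus, for every $p$,
$$F_t(x)=\varepsilon_t-\bar v_t^\top x+\frac\mu2\|x\|_2^2,$$
where $\bar v_t$ is the sample mean. The regret is a sum of nonnegative terms, one per block.

**The term $\log\kappa$.** Take $\mu=0$. For $2\le t\le m/2+1$, the point $u_t$ falls in a previously unvisited block with probability at least $1/2$. Its signs are independent of $y_t$, so that block contributes conditional expected regret $1/t$. Every policy therefore has $\mathbf E\mathcal R(T)\gtrsim\log m\gtrsim\log\kappa$.

**The term $\kappa\sqrt T/M$.** If $M>cT/m$, this term is $\lesssim\kappa^3/\sqrt T\le1$, and there is nothing to prove. Otherwise take $\mu=3/\sqrt{mT}$.

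In a fixed block, the sample mean is $Y_t/(3t)$, with $Y_t$ as in Lemma B.1. Doob's inequality gives $\max_{t\le T}\|Y_t\|_2\le4\sqrt{T/m}$ with probability at least $13/16$. On this event, the unconstrained minimizer $Y_t/(3\mu t)$ is feasible for all $t\in I$. The regret of a block decision $x$ is then
$$\frac1{18\mu}\,\|3\mu x-Y_t/t\|_2^2.$$
The block takes at most $M$ distinct values. With probability at least $1/2$, the event of Lemma B.1 holds as well, and the block's total regret is at least
$$\frac{T\rho^2}{72\mu}\gtrsim\frac{\sqrt{T/m}}M.$$
This holds even if the decisions depend on the whole stream. Summing expectations over the $m$ blocks gives $\mathbf E\mathcal R(T)\gtrsim\kappa\sqrt T/M$.

### B.3 Lower bounds from the radius

If $M>T/8$, then $\Psi(T,M)\le8$, so assume $M\le T/8$. Take $\mathbf P=\delta_0$, $S=[0,2]$ and $\mathcal X=[0,1]$. Then $g_t=0$.

For $t\in I$, the radii lie in $[\varepsilon_T,\sqrt2\,\varepsilon_T]$ and are spaced at least $a\varepsilon_T/T$ apart. Put $\sigma=a\varepsilon_T/(16M)$. Any $M$ real numbers are within $\sigma$ of at most $M+T/8\le T/4$ of these radii. Hence at least $T/4$ of the radii are farther than $\sigma$ from all $M$ numbers.

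**Case $1\le p<2$.** Let $f(u,x)=xu+\varepsilon_T(x-2)^2/2$. Then $F_t(x)=x\varepsilon_t+\varepsilon_T(x-2)^2/2$, whose minimizer $2-\varepsilon_t/\varepsilon_T$ is feasible for $t\in I$. Consequently,
$$F_t(x)-H_t=\frac{\big(\varepsilon_t-\varepsilon_T(2-x)\big)^2}{2\varepsilon_T}.$$
Apply the counting bound to the numbers $\varepsilon_T(2-x)$. It gives $\mathcal R(T)\ge T\sigma^2/(8\varepsilon_T)\gtrsim\Psi(T,M)$.

**Case $2\le p\le\infty$.** Let $f(u,x)=x/2+(u-x)_+$, a multiple of the conditional value-at-risk loss. For finite $p$, put $q=p/(p-1)$. We claim that $F_t(x)=\varepsilon_tG(x/\varepsilon_t)$, where
$$G(y)=\frac y2+\begin{cases}1-y,&qy\le1,\\ (qy)^{1-p}/p,&qy\ge1.\end{cases}$$
To verify this, rescale the radius to one.

- If $qy\le1$, Young's inequality gives $(u-y)_+\le u^p/p+1/q-y$. A unit mass at $u=1$ attains the resulting bound.
- If $qy\ge1$, then $(u-y)_+\le u^p(qy)^{1-p}/p$. Mass $(qy)^{-p}$ at $qy$, with the rest at zero, attains the resulting bound.

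In the original scale, both distributions are supported in $S$, which proves the claim.

The minimizer of $G$ is $y^\star=2^{1/p}/q\in[1/2,1]$, so $\varepsilon_ty^\star$ is feasible. Moreover,
$$G'(y)=\tfrac12-\min\big\{1,\tfrac12(y^\star/y)^p\big\}.$$
Bernoulli's inequality gives $|G'(y)|\ge\frac14\min\{1,p|y-y^\star|\}$. Integrating,
$$G(y)-G(y^\star)\ge\tfrac18\min\big\{|y-y^\star|,\ p|y-y^\star|^2\big\}.\tag{5}$$
For $p=\infty$, we have $G(y)=y/2+(1-y)_+$ and $y^\star=1$. Then (5) holds with the minimum equal to its first entry.

Apply the counting bound to the numbers $x/y^\star$. For at least $T/4$ times $t\in I$, the decision $x$ in use satisfies
$$|x/\varepsilon_t-y^\star|\ge y^\star\sigma/\varepsilon_t\ge a/(48M).$$
By (5), $\mathcal R(T)\gtrsim\Psi(T,M)$.

Finally, in every instance above, replacing $\mathcal X$ by a sufficiently fine grid raises each $H_t$ by an arbitrarily small amount, uniformly over the data. The lower bounds therefore also hold for finite grids. ∎

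## C Proof of Theorem 5.1

**Part 1.** Replacing each datapoint by its pinned atom gives an i.i.d. stream with at most $K$ values. Apply Lemma 3.2 and the upper bound of Theorem 4.1 with $\kappa=\max\{4,\sqrt K\}$.

**Part 2.** Translate so that the support of $\mathbf P$ contains $0$, and set the mean of an empty cluster to $0$. Let $m_t^k=\theta_t^k\bar u_t^k$. Then
$$\theta_t^k(\bar u_t^k-\bar u_s^k)=m_t^k-m_s^k-(\theta_t^k-\theta_s^k)\bar u_s^k.$$
Moving the atoms first and then changing their weights gives
$$W_1(\hat{\mathbf P}_s^K,\hat{\mathbf P}_t^K)\le\sum_k\big(\|m_t^k-m_s^k\|+2D|\theta_t^k-\theta_s^k|\big).$$

Both $m_t^k$ and $\theta_t^k$ are sample averages. The difference between averages of $s$ and $t$ observations has variance $1/s-1/t$ times that of one observation. By John's theorem, there is a Euclidean norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\sqrt d\,\|\cdot\|$. Using $\sum_k\sqrt{\mathbf P(S^k)}\le\sqrt K$, we obtain
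$$\mathbf EW_1(\hat{\mathbf P}_s^K,\hat{\mathbf P}_t^K)\le3D\sqrt{dK(1/s-1/t)}.\tag{6}$$

Now repeat the proof of Theorem 3.1 for the compressed distributions. Replace Lemma 3.4 by the bound $Z_{s,t}\le2LW_1(\hat{\mathbf P}_s^K,\hat{\mathbf P}_t^K)$. For age $j$, each sum has at most $N/j$ intervals, of length less than $2j$. By (6), its expected data term is $\lesssim\sqrt{dK/j}$. Summing over ages gives $\lesssim\sqrt{dK\Delta_N}$ per block, and the radius terms are unchanged.

For Algorithm 1,
$$\sum_N\sqrt{\Delta_N}\lesssim\log T+\sqrt{T/M}.$$
The warm-up is bounded as in Appendix B.1, because (6) gives $\mathbf EZ_{s,t}\lesssim\sqrt{dK/s}$.

**Part 3.** Use the distribution and the sets of Appendix B.2 with $m=1$. Take one cluster and $f(u,x)=z+\|v-x\|_1$. The compressed objective is $\varepsilon_t+\|\bar v_t-x\|_1$, so
$$\mathcal R^K(T)=\sum_{t=2}^T\|\bar v_t-y_t\|_1.$$
Given the past, each coordinate of $\bar v_t$ takes two equally likely values at distance $2/(3t)$. Each summand thus has expectation at least $1/t$, which gives the term $\log T$.

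If $M\le cT$, Lemma B.1 gives $\mathcal R^K(T)\ge T\rho/12\gtrsim\sqrt{T/M}$ with probability at least $3/4$. Otherwise $\sqrt{T/M}\lesssim1$.

Finally, the instances of Appendix B.3 are unchanged by compression, and they give the term $\Psi(T,M)$. Taking the instance with the largest of these bounds completes the proof. ∎
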